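# Acceleration without Iteration Indices: The Optimal Rate of Fixed-Coefficient Asynchronous Methods for Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous gradient method DAve-G converges with a fixed step-size and without any knowledge of the delays, but its complexity is linear in the condition number $\kappa$. We determine how much acceleration is compatible with these properties. For a strongly convex average of $n$ smooth convex functions, we give a momentum method with constant, delay-free coefficients that needs $O(\sqrt{\nu\kappa}\log(1/\epsilon))$ epochs under every delay sequence. Here $\nu$ is a known bound on the heterogeneity of the workers, and $\nu=\min\{n,\kappa\}$ is always valid. For $4\le\nu\le\min\{n,\kappa\}$, this rate is optimal, up to an absolute constant in the exponent, among linear methods with fixed coefficients whose iterates are bounded uniformly in the delays and the dimension. The lower bound allows arbitrary finite memory, worker-specific coefficients, local steps and exact proximal steps, and it holds even in runs where no delay occurs. Within this class, a $\sqrt\kappa$ rate is therefore attainable for any fixed number of workers, whereas DAve-G is already optimal when $n\ge\kappa\ge4$.

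## 1 Introduction

We consider a master and $n$ workers that jointly solve

$$\min_{x\in\mathbb R^d} F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Only worker $i$ has access to the convex, $L$-smooth function $f_i$. The average $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The master handles the convex regularizer $h$, which may be zero.

In an asynchronous method the master does not wait for slow workers, so it combines messages computed from iterates of different ages. Many such methods need a step-size that shrinks with the largest delay. DAve-G, the smooth version of the method of Mishchenko et al. (2018), does not. It repeats one update with constant coefficients, never asks how old a message is, and converges whenever old information is eventually replaced. Its guarantee, however, is that of gradient descent: $O(\kappa\log(1/\epsilon))$ epochs.

Li & Wu (2026) sought to accelerate DAve-G while keeping its delay-free step-size. Their method, ADGM-AA, applies Anderson acceleration and attaches an iteration index to each message. It performs well in experiments, but its proven rate is no better than that of DAve-G.

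Indices change the problem. A master that has them can ignore stale messages and emulate the synchronous method of Nesterov. This paper asks what can be achieved without them: *how fast can a method be if, like DAve-G, it uses the same coefficients whatever the delays are?*

### 1.1 Related work

We review methods with delay-free parameters, followed by work on acceleration and its limits.

#### 1.1.1 Delay-free asynchronous methods

Convergence under arbitrary delays goes back to Chazan & Miranker (1969) and to the theory of total asynchrony (Bertsekas & Tsitsiklis, 1989). For problem (1), incremental aggregated gradient methods use delay-dependent step-sizes (Aytekin et al., 2016; Feyzmahdavian & Johansson, 2023). Mishchenko et al. (2018; 2020) removed this dependence by averaging stale iterates together with stale gradients. Coordinate, Bregman and bundle variants followed (Wu et al., 2023; Chraibi et al., 2024; Cederberg et al., 2025). To our knowledge, no method with constant, delay-free coefficients was known to have a square-root dependence on $\kappa$ for problem (1).

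#### 1.1.2 Acceleration and lower bounds

The accelerated asynchronous methods of Fang et al. (2018) and Hannah et al. (2019) use information about the delays. Gürbüzbalaban et al. (2026) study momentum with delayed gradients, and Hustig-Schultz et al. (2023) analyse a totally asynchronous heavy-ball method under diagonal dominance. Coleman & Sosonkina (2026) report that Anderson acceleration can harm asynchronous Jacobi iterations.

The classical lower bound of order $\sqrt\kappa$ (Nesterov, 2018) extends to communication rounds (Arjevani & Shamir, 2015), and is multiplied by the delay when every gradient is delayed (Arjevani et al., 2020). Arjevani et al. (2016) study lower bounds for stationary linear methods without delays. These results do not charge a method for tolerating delays that do not occur. Ours does.

Rates of the form $\sqrt{n\kappa}$ are familiar from randomized incremental methods (Woodworth & Srebro, 2016; Lan & Zhou, 2018), and a counterpart of $\sqrt{\nu\kappa}$ appears in accelerated stochastic least squares (Jain et al., 2018). Those methods use one component per step, whereas an epoch here uses all $n$. Section 5 explains why the same rate appears.

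### 1.2 Contribution

Let $\nu\ge1$ be such that $\nu f-f_i$ is convex for every $i$. One can always take $\nu=\min\{n,\kappa\}$, and $\nu=1$ is valid for identical workers. Our results are as follows.

1) We give a method, DAve-N, whose constant coefficients depend only on $L$, $\mu$ and $\nu$. It needs $O(\sqrt{\nu\kappa}\log(1/\epsilon))$ epochs for every delay sequence (Theorem 4.1). For bounded delays, the factor $\sqrt{\nu\kappa}$ multiplies the mean delay rather than the largest one (Corollary 4.1).

2) For $4\le\nu\le\min\{n,\kappa\}$, we prove a matching lower bound for every fixed-coefficient method that is stable uniformly in the delays and the dimension (Theorem 5.1).

3) For methods with identical, stateless, one-gradient workers and $4\le\nu\le\min\{n,\kappa/8\}$, we obtain the same barrier from stability under *constant* delays in dimension *one*, with no uniformity assumption (Theorem 5.2).

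The lower bounds do not cover coefficients that depend on time, on indices or on the data. In particular, they do not cover ADGM-AA. They show that a delay-stable method must leave the fixed-coefficient class in order to beat $\sqrt{\nu\kappa}$.

### 1.3 Outline

Section 2 recalls DAve-G and defines fixed-coefficient methods. Section 3 constructs DAve-N, Section 4 states its guarantees, and Section 5 gives the lower bounds. Section 6 concludes. The proofs are in Appendix A.

### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean, $x^\star$ is the solution of (1), and
$$\operatorname{prox}_{\alpha h}(u)=\arg\min_z\Big\{h(z)+\frac1{2\alpha}\|z-u\|^2\Big\}.$$
For a word $\omega=(\omega_1,\dots,\omega_j)$ and matrices $M_i$, we write $|\omega|=j$ and $M_\omega=M_{\omega_j}\cdots M_{\omega_1}$. The empty word gives the identity.

## 2 Preliminaries: DAve-G and fixed-coefficient methods

### 2.1 DAve-G

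At iteration $k$, the message of worker $i$ is based on the master's state at time $k-d_k^i$, where $d_k^i\in\{0,\dots,k\}$ is arbitrary. For $h=0$, DAve-G is

$$x_{k+1}=\frac1n\sum_{i=1}^n\big(x_{k-d_k^i}-\alpha\nabla f_i(x_{k-d_k^i})\big). \tag{2}$$

We measure progress by the epoch count

$$\tau_0=0,\qquad \tau_{k+1}=1+\min_i\tau_{k-d_k^i}. \tag{3}$$

Without delays, $\tau_k=k$. If all delays are at most $D$, then $\tau_k\ge\lceil k/(D+1)\rceil$. If $k-d_k^i\to\infty$ for every $i$, then $\tau_k\to\infty$. Each statement follows by induction.

### 2.2 Fixed-coefficient methods

**Definition 2.1.** *In a fixed-coefficient method for (1) with $h=0$, the master holds a state $s_k$ and worker $i$ holds a state $w_k^i$. Each state is a finite list of vectors in $\mathbb R^d$, all initially zero. The updates are*

$$w_{k+1}^i=\Phi_i\big(w_k^i,s_{k-d_k^i}\big),\qquad s_{k+1}=\Phi_0\big(s_k,w_{k+1}^1,\dots,w_{k+1}^n\big), \tag{4}$$

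*and $x_k$ is the first vector of $s_k$. The map $\Phi_0$ forms linear combinations of its input vectors. For $i\ge1$, $\Phi_i$ is a fixed finite sequence of linear combinations and evaluations of $\nabla f_i$ or of proximal maps of $f_i$. The state sizes, the sequences and their scalar coefficients may depend on $i,n,L,\mu,\nu$, and on nothing else.*

The zero initialization places the origin at $x_0$. A node's own memory is never delayed. For a stateless worker, repeating the value of $k-d_k^i$ means that the master reuses a stored message.

The class contains DAve-G and its version with a fixed number of local steps. It also contains the constant-parameter forms of incremental aggregated gradient, momentum, gradient tracking and consensus ADMM. Finally, it contains Anderson mixing of (2) with frozen weights and any memory size, known as stationary Anderson acceleration (De Sterck & He, 2021).

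## 3 Algorithm development

We first introduce the heterogeneity parameter and then use it to design a momentum step that can be averaged over stale states.

### 3.1 Heterogeneity

We call $\nu\ge1$ *admissible* if $\nu f-f_i$ is convex for every $i$. For twice differentiable functions this means $\nabla^2f_i\preceq\nu\nabla^2f$, a one-sided form of the relative conditioning used by Hendrikx et al. (2020). It places no restriction on problem (1), because both

$$nf-f_i=\sum_{j\ne i}f_j\quad\text{and}\quad \kappa f-f_i=\kappa\Big(f-\frac\mu2\|\cdot\|^2\Big)+\Big(\frac L2\|\cdot\|^2-f_i\Big)$$

are convex. Thus $\min\{n,\kappa\}$ is always admissible. The gradients $\nabla f_i(x^\star)$ may differ arbitrarily.

### 3.2 Averaging momentum steps

The accelerated scheme of Auslender & Teboulle (2006) keeps a pair $(x,z)$. It evaluates the gradient at $(1-\theta)x+\theta z$, updates $z$ to $z_+$, and moves $x$ to $(1-\theta)x+\theta z_+$.

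Suppose that worker $i$ holds a stale pair $(x^i,z^i)$ and that the master averages as in (2). The new point is
$$x_+=\frac{1-\theta}{n}\sum_jx^j+\theta z_+.$$
We need an upper bound on $f_i(x_+)$, although worker $i$ has seen none of the other points $x^j$.

Convexity lets us split off those points and group $\theta z_+$ with $x^i$ alone. In that group, $z_+$ has relative weight $n\theta/(1-\theta+n\theta)$. Worker $i$ should therefore look about $n$ times further ahead than the master moves. A similar $n$-fold extrapolation occurs in accelerated coordinate descent (Fercoq & Richtárik, 2015). Lemma 4.1 shows that $n$ can be replaced by any admissible $\nu$.

Accordingly, we set

$$\theta=\frac1{\sqrt{\nu\kappa}},\qquad \beta=\frac{\nu\theta}{1-\theta+\nu\theta},\qquad \rho=\frac1{1+\theta/2},\qquad \alpha=\frac{\rho\theta}{\mu}. \tag{5}$$

Let $z_0=x_0\in\operatorname{dom}h$ and $(\hat x_k^i,\hat z_k^i)=(x_{k-d_k^i},z_{k-d_k^i})$. The method DAve-N is

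$$\begin{aligned}
u_k^i&=\rho\hat z_k^i+(1-\rho)\hat x_k^i-\alpha\nabla f_i\big((1-\beta)\hat x_k^i+\beta\hat z_k^i\big),\\
z_{k+1}&=\operatorname{prox}_{\alpha h}\Big(\frac1n\sum_{i=1}^nu_k^i\Big),\qquad
x_{k+1}=\frac{1-\theta}{n}\sum_{i=1}^n\hat x_k^i+\theta z_{k+1}.
\end{aligned}\tag{6}$$

---

**Algorithm 1** Master process in DAve-N

1. Send $(x_0,x_0)$ to all workers and store one reply $(x^i,u^i)$ from each.
2. **repeat**
3. &emsp;Set $z\leftarrow\operatorname{prox}_{\alpha h}(\frac1n\sum_iu^i)$ and $x\leftarrow\frac{1-\theta}n\sum_ix^i+\theta z$.
4. &emsp;Make $(x,z)$ available to the workers.
5. &emsp;When one or more replies arrive, overwrite the stored replies of their senders.
6. **until** stopped.

---

**Algorithm 2** Worker $i$ process in DAve-N

1. **repeat**
2. &emsp;Read a pair $(x,z)$ issued by the master.
3. &emsp;Return $x$ and $\rho z+(1-\rho)x-\alpha\nabla f_i((1-\beta)x+\beta z)$.
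4. **until** stopped.

---

**Computation, communication, and memory costs.** Each job uses one gradient, as in DAve-G. A message has two vectors and no index. The master stores $O(nd)$ numbers. With running sums, it spends $O(d)$ operations per reply, plus one proximal step per update.

## 4 Convergence analysis

We use the following assumptions, none of which concerns the delays.

**Assumption 4.1** (convexity and smoothness)**.** *Every $f_i$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, closed and convex.*

**Assumption 4.2** (strong convexity)**.** *The average $f$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 4.3** (heterogeneity)**.** *The number $\nu\ge1$ is admissible.*

The first lemma recovers the basic inequality of accelerated methods for $n$ unrelated starting pairs. It contains no term that measures the disagreement among the $x^i$.

**Lemma 4.1.** *Let Assumptions 4.1 and 4.3 hold, let $\theta\in(0,1]$, and let $\beta=\nu\theta/(1-\theta+\nu\theta)$. Given any points $x^i,z^i,z$, let $\varphi_i$ be the linearization of $f_i$ at $(1-\beta)x^i+\beta z^i$. Then*

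$$f\Big(\frac{1-\theta}n\sum_{i=1}^nx^i+\theta z\Big)\le\frac1n\sum_{i=1}^n\Big[(1-\theta)f(x^i)+\theta\varphi_i(z)+\frac{\theta\beta L}2\|z-z^i\|^2\Big]. \tag{7}$$

*Proof.* See Appendix A.1. □

Define
$$V_k=F(x_k)-F(x^\star)+\frac{\mu}{2\rho}\|z_k-x^\star\|^2 .$$

**Theorem 4.1.** *Under Assumptions 4.1–4.3, DAve-N satisfies, for every delay sequence and every $k\ge0$,*

$$V_{k+1}\le\frac\rho n\sum_{i=1}^nV_{k-d_k^i},\qquad\text{and hence}\qquad V_k\le\Big(1+\frac1{2\sqrt{\nu\kappa}}\Big)^{-\tau_k}V_0. \tag{8}$$

*If $h=0$, then also*

$$\|x_k-x^\star\|\le\sqrt{\kappa+2}\,\exp\Big(-\frac{\tau_k}{5\sqrt{\nu\kappa}}\Big)\|x_0-x^\star\|. \tag{9}$$

*Proof.* See Appendix A.2. □

The theorem permits unbounded delays and replies that arrive out of order. Because (8) contains an average, it gives more than a rate per epoch.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that $d_k^i\le D$ and $\frac1n\sum_id_k^i\le\bar d$ for all $k$ and $i$. Then*

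$$V_k\le\exp\Big(-\frac{k}{D+1+4(\bar d+1)\sqrt{\nu\kappa}}\Big)V_0. \tag{10}$$

*Proof.* See Appendix A.3. □

For example, let one worker have delay $D$ and the others none. Then DAve-N reduces the bound by a constant factor every $O(D+(1+D/n)\sqrt{\nu\kappa})$ iterations. Nesterov's method with a barrier has the guarantee $O((D+1)\sqrt\kappa)$. For $D\ge n$ and $\kappa\ge n$, the former is smaller by a factor of order $\sqrt n$, even with $\nu=n$.

The method also applies without strong convexity. Let $h=0$, let a minimizer lie within distance $R$ of $x_0$, and let $\epsilon\le LR^2/2$. Adding $\frac{\epsilon}{2R^2}\|x-x_0\|^2$ to each $f_i$ keeps $\nu=n$ admissible and raises the optimal value by at most $\epsilon/2$. Theorem 4.1 then gives objective error $\epsilon$ after $O(\sqrt{nLR^2/\epsilon}\,\log(LR^2/\epsilon))$ epochs. The corresponding bound of Li & Wu (2026) is proportional to $1/\epsilon$.

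## 5 Lower bounds

Let $\mathcal Q=\mathcal Q(n,L,\mu,\nu)$ be the set of instances, in all dimensions, with $h=0$ and

$$f_i(x)=\tfrac12x^\top H_ix-c_i^\top x,\qquad \mu I\preceq H_i\preceq LI,\qquad H_i\preceq\frac\nu n\sum_jH_j .$$

These instances satisfy Assumptions 4.1–4.3.

### 5.1 General fixed-coefficient methods

**Definition 5.1.** *A method is delay-stable with constant $B\ge1$ if $\|x_k-x^\star\|\le B\|x_0-x^\star\|$ for all $k$, all instances in $\mathcal Q$ and all bounded delay sequences.*

The constant may depend on the method and on $n,L,\mu,\nu$. DAve-G with $\alpha\le1/L$ has $B=1$, and DAve-N has $B=\sqrt{\kappa+2}$.

On a quadratic, the iterate of an undelayed run is a sum of contributions, one for each route that information can take through the workers. The next lemma shows that delay-stability controls the sum of their absolute values.

**Lemma 5.1.** *In a finite-dimensional space, consider*

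$$\xi_{k+1}=M_0\xi_k+\sum_{i=1}^nM_i\xi_{k-d_k^i}+\mathbf b,\qquad \xi_0=0. \tag{11}$$

*Let $\psi$ be a linear functional. Suppose that all values $\psi(\xi_k)$, over all $k$ and all bounded delay sequences, lie in an interval of length $2B$. Then, for every $T\ge1$,*

$$\sum_{|\omega|<T}|\psi(M_\omega\mathbf b)|\le2BT^2, \tag{12}$$

*where $\omega$ ranges over words in the letters $0,\dots,n$.*

*Proof.* See Appendix A.4. □

The lemma is in the spirit of the necessity theorem of Chazan & Miranker (1969). Its proof also uses the link between Minkowski sums and sums over matrix products (Protasov, 1997).

A single route consults one worker at a time, so it behaves like an incremental method. By (12), the routes cannot rely on large cancellations. We construct instances on which this limits their sum to the speed of an incremental method.

**Theorem 5.1.** *Let $4\le\nu\le\min\{n,\kappa\}$, and consider a fixed-coefficient method that is delay-stable with constant $B$. For every integer $T\ge\nu(\nu\ln\nu+\ln B)$, there is an instance in $\mathcal Q$ with $x^\star\ne x_0$ on which the run with all delays equal to zero satisfies*

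$$\|x_T-x^\star\|\ge\frac1{70\sqrt T}\exp\Big(-\frac{C_0T}{\sqrt{\nu\kappa}}\Big)\|x_0-x^\star\|,\qquad C_0=2\cdot10^4. \tag{13}$$

*Proof.* See Appendix A.5. □

We have not optimized the constants. To combine the two theorems, let $\gamma^\star$ be the supremum of all $\gamma\ge0$ for which some fixed-coefficient method and some constant $B$ satisfy
$$\|x_k-x^\star\|\le Be^{-\gamma\tau_k}\|x_0-x^\star\|$$
for all $k$, all bounded delay sequences, and all instances with $h=0$ that obey Assumptions 4.1–4.3.

**Corollary 5.1.** *If $4\le\nu\le\min\{n,\kappa\}$, then*

$$\frac1{5\sqrt{\nu\kappa}}\le\gamma^\star\le\frac{C_0}{\sqrt{\nu\kappa}} .$$

*In particular, for $n,\kappa\ge4$ and unrestricted heterogeneity, $1/\gamma^\star=\Theta(\min\{\sqrt{n\kappa},\kappa\})$.*

*Proof.* The left inequality is (9). Any method in the definition of $\gamma^\star$ is delay-stable, so the right inequality follows from (13) as $T\to\infty$. □

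Nesterov's method with an index-based barrier is delay-stable and needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations when no delay occurs. In such runs, restricting to fixed coefficients therefore costs a factor of order $\sqrt\nu$.

### 5.2 Symmetric methods and constant delays

The proof of Theorem 5.1 uses high dimension and long, out-of-order delays. For methods with the structure of DAve-G, constant delays in dimension one already create the barrier. For $d=1$, consider

$$s_{k+1}=Cs_k+\frac1n\sum_{i=1}^n\Big(As_{k-d^i}+b\,f_i'(c^\top s_{k-d^i})\Big), \tag{14}$$

where $A,C\in\mathbb R^{r\times r}$, $b,c\in\mathbb R^r$, and $x_k$ is the first entry of $s_k$. This form includes DAve-G, DAve-N with $h=0$, momentum at the master, and stationary Anderson mixing.

**Theorem 5.2.** *Let $4\le\nu\le\min\{n,\kappa/8\}$. Suppose that the states of (14) remain bounded for each one-dimensional instance in $\mathcal Q$, each choice of constant delays $d^1,\dots,d^n$, and each initial history $(s_k)_{k\le0}$. Let $x_T(\lambda)$ be the output of the undelayed run from $s_0=0$ when every $f_i(x)=\frac\lambda2(x-1)^2$. Then*

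$$\liminf_{T\to\infty}\ \max_{\lambda\in[\mu,L]}|x_T(\lambda)-1|^{1/T}\ge\exp\Big(-\frac{16}{\sqrt{\nu\kappa}}\Big).$$

*Proof.* See Appendix A.6. □

## 6 Conclusion

For strongly convex problems with smooth convex local functions, acceleration does not require delay bounds or iteration indices. Averaging momentum steps with a longer look-ahead gives a $\sqrt{\nu\kappa}$ epoch complexity under arbitrary delays. For $4\le\nu\le\min\{n,\kappa\}$, no delay-stable fixed-coefficient method improves the exponent by more than an absolute constant factor. Two questions remain open. One is whether Theorem 5.1 survives when stability is required only for in-order messages. The other is whether the best admissible $\nu$ can be learned during the run.

## A Proofs

### A.1 Proof of Lemma 4.1

Put $x=\frac{1-\theta}n\sum_ix^i+\theta z$, $a=(1-\theta)/\nu$ and $p^i=(1-\beta)x^i+\beta z$. Then
$$(a+\theta)\beta=\theta,\qquad (a+\theta)p^i=ax^i+\theta z.$$
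The function $r_i=(1-\theta)f-af_i=a(\nu f-f_i)$ is convex. Bounding $r_i$ and $f_i$ below by their tangents at $x$ gives

$$\begin{aligned}
r_i(x^i)+(a+\theta)f_i(p^i)\ \ge\ &(1-\theta)f(x)+\theta f_i(x)\\
&+(1-\theta)\langle\nabla f(x),x^i-x\rangle+\theta\langle\nabla f_i(x),z-x\rangle ,
\end{aligned}$$

because the two terms $\pm a\langle\nabla f_i(x),x^i-x\rangle$ cancel. When we average over $i$, the inner products vanish by the definition of $x$. Hence

$$f(x)\le\frac1n\sum_i\big[r_i(x^i)+(a+\theta)f_i(p^i)\big]. \tag{15}$$

The point $p^i$ differs from the linearization point by $\beta(z-z^i)$. Smoothness, the affinity of $\varphi_i$, and $\varphi_i\le f_i$ give

$$\begin{aligned}
(a+\theta)f_i(p^i)&\le(a+\theta)\varphi_i(p^i)+\frac{(a+\theta)\beta^2L}2\|z-z^i\|^2\\
&\le af_i(x^i)+\theta\varphi_i(z)+\frac{\theta\beta L}2\|z-z^i\|^2 .
\end{aligned}$$

Substituting into (15) and using $r_i+af_i=(1-\theta)f$ proves (7).

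### A.2 Proof of Theorem 4.1

Write $(x^i,z^i)=(\hat x_k^i,\hat z_k^i)$. By (6), $z_{k+1}$ minimizes the $\frac1\alpha$-strongly convex function

$$Q(z)=h(z)+\frac1n\sum_i\Big[\varphi_i(z)+\frac\rho{2\alpha}\|z-z^i\|^2+\frac{1-\rho}{2\alpha}\|z-x^i\|^2\Big].$$

By (5), $\rho/\alpha=\mu/\theta=\nu\theta L\ge\beta L$. Lemma 4.1 and the convexity of $h$ therefore imply

$$F(x_{k+1})\le\frac{1-\theta}n\sum_iF(x^i)+\theta Q(z_{k+1}).$$

We now use $Q(z_{k+1})\le Q(x^\star)-\frac1{2\alpha}\|z_{k+1}-x^\star\|^2$ and $\varphi_i(x^\star)\le f_i(x^\star)$. Since $\theta/\alpha=\mu/\rho$ and $(1-\rho)/\rho=\theta/2$, we obtain

$$V_{k+1}\le\frac1n\sum_i\Big[(1-\theta)\big(F(x^i)-F(x^\star)\big)+\frac{\theta\mu}4\|x^i-x^\star\|^2+\frac\mu2\|z^i-x^\star\|^2\Big].$$

Strong convexity gives $\frac\mu2\|x^i-x^\star\|^2\le F(x^i)-F(x^\star)$. Since $1-\theta/2\le\rho$, the $i$th bracket is at most $\rho V_{k-d_k^i}$. This proves the first part of (8). The second part follows by induction from (3).

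If $h=0$, then $V_0\le\frac12(L+\mu/\rho)\|x_0-x^\star\|^2$ and $V_k\ge\frac\mu2\|x_k-x^\star\|^2$. The bounds $1/\rho\le2$ and $\frac12\ln(1+\theta/2)\ge\theta/5$, valid for $\theta\le1$, give (9).

### A.3 Proof of Corollary 4.1

Let $c=1/(D+1+4(\bar d+1)/\theta)$. Then $c(d_k^i+1)\le1$. Since $e^y\le1+2y$ on $[0,1]$,

$$\frac\rho n\sum_ie^{c(d_k^i+1)}\le\rho\big(1+2c(\bar d+1)\big)\le\rho(1+\theta/2)=1 .$$

If $V_j\le e^{-cj}V_0$ for all $j\le k$, then (8) and this inequality give $V_{k+1}\le e^{-c(k+1)}V_0$. Induction proves (10).

### A.4 Proof of Lemma 5.1

Every finite delay pattern extends to a bounded delay sequence, so we work with finite runs. We say that worker $i$ *reads* $\xi_{k-d_k^i}$ at step $k$. Let $\mathcal S$ be the set of all states that occur in some run.

**Step 1: we may assume that $\mathcal S$ is bounded and spans the space.** We have $\mathbf b=\xi_1\in\mathcal S$. Suppose that a run ends at $y$. If all workers next read $\xi_0$, the new state is $M_0y+\mathbf b$. If worker $i$ reads $y$ instead, it is $(M_0+M_i)y+\mathbf b$. Thus the span of $\mathcal S$ is invariant under $M_0,\dots,M_n$, and we restrict to it.

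Let $\mathcal O$ be the space of linear functionals that are bounded on $\mathcal S$. It contains $\psi$. The same two extensions show that $\phi\in\mathcal O$ implies $\phi M_i\in\mathcal O$ for $0\le i\le n$. The common kernel of $\mathcal O$ is therefore invariant under every $M_i$. Passing to the quotient by this kernel preserves (11) and all values $\psi(M_\omega\mathbf b)$. In the quotient every functional is bounded on $\mathcal S$, so $\mathcal S$ is bounded.

**Step 2: $M_0^jM_i\to0$ as $j\to\infty$, for $i\ge1$.** Extend a run that ends at $y$ by $J$ steps. At each step let worker $i$ read either $y$ or $\xi_0$, and let the others read $\xi_0$. Comparing two complementary choices shows that, for any signs,
$$\sum_{j<J}\pm M_0^jM_iy\in\mathcal S-\mathcal S.$$
Hence $\sum_j|\phi(M_0^jM_iy)|<\infty$ for every functional $\phi$. The claim follows because $\mathcal S$ spans the space.

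**Step 3: a set closed under Minkowski sums.** Let $u_k=\sum_{j<k}M_0^j\mathbf b$. This is the run in which all workers always read $\xi_0$. It is bounded, so it has a limit point $u_\infty$. Every run satisfies

$$\xi_k=u_k+\sum_{a<k}\sum_{i=1}^nM_0^{k-1-a}M_i\,\xi_{a-d_a^i}. \tag{16}$$

Let $\mathcal K$ be the set of points $y$ with the following property: for every $\delta>0$, every finite run that begins with $u_0,\dots,u_T$ has a finite extension containing a state within $\delta$ of $y$. Then $u_0,\dots,u_T\in\mathcal K$, and $\mathcal K$ lies in the closure of $\mathcal S$. We claim that

$$u_\infty+\sum_{j<T}\sum_{i=1}^nM_0^jM_i\,\mathcal K\subseteq\mathcal K . \tag{17}$$

Take points $y_{j,i}\in\mathcal K$ and a run that begins with $u_0,\dots,u_T$. Extend it repeatedly until it contains an approximation $\tilde y_{j,i}$ of each $y_{j,i}$, and let $k_1$ be its final time. Fix $k\ge k_1+T$. At steps $k_1,\dots,k-T-1$ let all workers read $\xi_0$. At step $k-1-j$, for $j<T$, let worker $i$ read $\tilde y_{j,i}$.

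By Step 2, the terms of (16) with $a<k_1$ tend to zero as $k\to\infty$. Along a subsequence with $u_k\to u_\infty$, the final state thus tends to $u_\infty+\sum_{j,i}M_0^jM_i\tilde y_{j,i}$. The approximations can be arbitrarily accurate, so (17) holds.

**Step 4: widths.** Define $W(\phi)=\sup_{y,y'\in\mathcal K}\phi(y-y')$. Then $W(\psi)\le2B$. By (17) and the identity $u_{j+1}-u_j=M_0^j\mathbf b$,

$$W(\phi)\ge\sum_{j<T}\sum_{i=1}^nW(\phi M_0^jM_i),\qquad W(\phi)\ge|\phi(M_0^j\mathbf b)|\quad(j<T). \tag{18}$$

Fix $0\le a\le t<T$. A word of length $t$ with $a$ nonzero letters has a unique representation
$$M_\omega=M_0^{j_a}M_{i_a}\cdots M_0^{j_1}M_{i_1}M_0^{j_0},$$
and $j_0$ is determined by $t$ and $j_1,\dots,j_a$. Apply the first inequality of (18) $a$ times, starting from $\psi$, and then apply the second. This bounds the sum of $|\psi(M_\omega\mathbf b)|$ over these words by $2B$. There are at most $T^2$ pairs $(a,t)$, which proves (12).

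### A.5 Proof of Theorem 5.1

The instance builds on Nesterov's chain, with adjacent links assigned to different workers as in Arjevani & Shamir (2015). We run many chains in parallel, one for each assignment of links to workers, and mix them at regular intervals with random signs.

**Step 1: the instance.** Set

$$q=\lfloor\nu/4\rfloor,\quad g=\lceil n/\nu\rceil,\quad p=g/n,\quad m=\lceil1100T/q^2\rceil,\quad N=mq .$$

Then $q\ge\nu/8$, $1/\nu\le p\le2/\nu$ and $2qg\le n$. Since $T\ge q^2$,

$$1100\,T/q\le N\le1101\,T/q. \tag{19}$$

Choose $2q$ disjoint groups of $g$ workers, each indexed by a *label* in $\{1,\dots,q\}$ and a *parity* in $\{0,1\}$.

Let $\Sigma=\{1,\dots,q\}^q$ and $\Delta=|\Sigma|=q^q$. Fix an orthogonal $\Delta\times\Delta$ matrix $U$ with entries of modulus at most $\sqrt{2/\Delta}$, such as the normalized discrete Hartley matrix. Draw independent uniform signs $\varepsilon_{j,\sigma}$ for $1\le j\le m$ and $\sigma\in\Sigma$.

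The variable $x$ consists of layers $x^{(0)},\dots,x^{(N)}\in\mathbb R^\Sigma$. Write $l\in\{1,\dots,N\}$ as $l=(j-1)q+a$ with $1\le a\le q$, and call $j$ the *stage* of $l$. Put
$$O_l=\operatorname{diag}(\varepsilon_{j,\sigma})_{\sigma}\,U\quad\text{if }a=1,\qquad O_l=I\quad\text{otherwise}.$$
Define the *link* $v_{l,\sigma}$ by
$$\langle v_{l,\sigma},x\rangle=\big(x^{(l)}-O_lx^{(l-1)}\big)_\sigma .$$
It is owned by the group with label $\sigma_a$ and parity $l\bmod2$. The links satisfy

$$\langle v_{l,\sigma},v_{l,\sigma'}\rangle=2\delta_{\sigma\sigma'},\qquad \langle v_{l,\sigma},v_{l-1,\sigma'}\rangle=-(O_l)_{\sigma\sigma'}, \tag{20}$$

and links whose indices $l$ differ by at least two are orthogonal.

Let $\Pi_i=\frac12\sum vv^\top$, where the sum runs over the links owned by the group of worker $i$. Let $\Pi_i=0$ if worker $i$ is in no group. The links of one group are mutually orthogonal, so $\Pi_i$ is an orthogonal projection. Set $H_i=\mu I+(L-\mu)\Pi_i$. The average $\bar H$ of the $H_i$ satisfies

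$$x^\top\bar Hx=\mu\|x\|^2+\frac{p(L-\mu)}2\sum_{l=1}^N\|x^{(l)}-O_lx^{(l-1)}\|^2. \tag{21}$$

Since $\nu p\ge1$, we have $H_i\preceq\nu\bar H$. Fix $\sigma^0\in\Sigma$. Let $c_1$ be a multiple of the coordinate vector $\sigma^0$ of layer $0$, and let $c_i=0$ for $i>1$. The instance belongs to $\mathcal Q$ for every choice of signs.

**Step 2: the solution.** The orthogonal substitution $x^{(l)}=O_l\cdots O_1\tilde x^{(l)}$ splits (21) into $\Delta$ scalar chains that do not depend on the signs. Only chain $\sigma^0$ has a linear term. Hence
$$(x^\star)^{(l)}=\zeta_l\,O_l\cdots O_1\mathbf e_{\sigma^0}.$$
The optimality conditions for $l=1,\dots,N$ are solved by

$$\zeta_l\propto\cosh\big(\chi(N+\tfrac12-l)\big),\qquad \cosh\chi-1=\frac1{p(\kappa-1)},\quad\chi>0 .$$

We scale $c_1$, independently of the signs, so that $\zeta_l>0$ and $\|x^\star\|^2=\sum_l\zeta_l^2=1$. We have $\cosh\chi-1\ge\chi^2/2$, and $\zeta_0$ is the largest of the $\zeta_l$. Therefore

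$$\chi\le2\sqrt{\nu/\kappa}\le2,\qquad \zeta_N\ge e^{-\chi N}\zeta_0\ge\frac{e^{-\chi N}}{\sqrt{N+1}} . \tag{22}$$

The last layer of $x^\star$ is $\zeta_NY$, where $Y=O_N\cdots O_1\mathbf e_{\sigma^0}$ is a unit vector with entries

$$Y_\pi=\sum_{\sigma^1,\dots,\sigma^m:\ \sigma^m=\pi}\ \prod_{j=1}^mU_{\sigma^j\sigma^{j-1}}\,\varepsilon_{j,\sigma^j},\qquad\pi\in\Sigma . \tag{23}$$

Call a monomial *complete* if it has the form $\prod_{j=1}^m\varepsilon_{j,\sigma^j}$. Thus $Y_\pi$ contains only complete monomials, with coefficients of modulus at most $(2/\Delta)^{m/2}\le(2/q)^{N/2}$.

**Step 3: decomposition into routes.** On this instance, $\nabla f_i$ and the proximal maps of $f_i$ are affine. Their linear parts have the form $aI+a'\Pi_i$, with scalars that do not depend on the signs. Such matrices are closed under sums and products.

With $\xi_k=(s_k,w_k^1,\dots,w_k^n)$, the recursion (4) therefore takes the form (11). Here $M_0$ collects the dependence on the undelayed states, and $M_i$ collects the dependence on the state read by worker $i$.

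Let $\mathcal W_i$ be the subspace where the states of all workers other than $i$ vanish. By (4), the following hold.

- The range of $M_i$ lies in $\mathcal W_i$, and $M_0\mathcal W_i\subseteq\mathcal W_i$.
- All blocks of $M_i$, and of $M_0$ restricted to $\mathcal W_i$, have the form $aI+a'\Pi_i$.
- The vector $\mathbf b$ lies in $\mathcal W_1$, and its blocks have the form $(aI+a'\Pi_1)c_1$.

For a word $\omega$ with $|\omega|<T$, form a sequence $I(\omega)$ of at most $T$ workers as follows. Put the letter $1$ in front of $\omega$, and replace each $0$ by the last nonzero letter before it. Every block of $M_\omega\mathbf b$ is then a linear combination of the vectors

$$\Pi_{i_r}\cdots\Pi_{i_1}c_1,\qquad (i_1,\dots,i_r)\text{ a subsequence of }I(\omega), \tag{24}$$

with coefficients that do not depend on the signs.

Let $X_\omega\in\mathbb R^\Sigma$ be the last layer of the output block of $M_\omega\mathbf b$. In the undelayed run,
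$$x_T^{(N)}=\sum_{|\omega|<T}X_\omega.$$
Delay-stability and $\|x_0-x^\star\|=1$ confine each coordinate of $x_k$ to an interval of length $2B$. Lemma 5.1 gives, for every choice of signs and every $\pi\in\Sigma$,

$$\sum_{|\omega|<T}|X_{\omega,\pi}|\le2BT^2 . \tag{25}$$

**Step 4: one route contains few complete monomials.** We claim that $X_{\omega,\pi}$, as a multilinear polynomial in the signs, has degree at most $T/q$ and contains at most

$$J=4\cdot4^{T/q}\,(eT/N)^N \tag{26}$$

complete monomials.

Expand each projection in (24) into its links. Coordinate $\pi$ of the last layer becomes a sum of products of consecutive inner products. The empty subsequence contributes zero. By (20), each nonzero product corresponds to a walk on the links that starts at index $l=1$ and ends at $v_{N,\pi}$. The $a$th link of the walk is owned by the group of worker $i_a$.

Call the $q$ links of stage $j$ with a given $\sigma$ the *strand* $(j,\sigma)$. Inside a strand, the walk stays in place or moves to a neighbouring link. It changes strand only between the last link of a strand in some stage $j$ and the first link of a strand in stage $j+1$. We say that such a move passes *junction* $j$. The walk starts at junction $0$ and ends at junction $m$.

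Cut the walk into maximal visits to strands. A visit to $(j,\sigma)$ starts and ends at junctions in $\{j-1,j\}$. Call it a *crossing* if these two junctions differ. The factor $\varepsilon_{j,\sigma}$ arises exactly once for each start or end of such a visit at junction $j-1$. A crossing therefore contributes one such factor, and any other visit contributes zero or two. The monomial of the walk is thus the product of the signs of its crossings.

A crossing passes through all $q$ links of its strand, so there are at most $T/q$ crossings. This proves the degree bound.

Now suppose that the monomial reduces to $\prod_j\varepsilon_{j,\sigma^j}$. Each strand $(j,\sigma^j)$ is then crossed. Mark one such crossing for each $j$. Within it, mark $q$ positions at which the links of the strand occur in increasing or decreasing order. Record two things:

- the resulting set of $N$ marked positions in $I(\omega)$;
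- for each crossing of the walk in order, its direction and whether it is marked.

The directions determine the stage of each crossing, since the walk starts at junction $0$ and other visits do not change the junction. The labels of the workers at the marked positions then determine $\sigma^1,\dots,\sigma^m$.

The first record has at most $\binom TN\le(eT/N)^N$ values, and the second has at most $4\cdot4^{T/q}$. This proves the claim.

**Step 5: correlation with the solution.** We use the following consequence of hypercontractivity (O'Donnell, 2014, Theorem 9.22). A polynomial $Z$ of degree at most $k$ in independent uniform signs satisfies
$$(\mathbb EZ^2)^{1/2}\le e^k\,\mathbb E|Z|.$$

Distinct multilinear monomials are orthonormal. By (23), Step 4 and the Cauchy–Schwarz inequality,

$$\begin{aligned}
|\mathbb E[Y_\pi X_{\omega,\pi}]|&\le\sqrt J\,(2/q)^{N/2}\,(\mathbb EX_{\omega,\pi}^2)^{1/2}\\
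&\le2(2e)^{T/q}\Big(\frac{2eT}{qN}\Big)^{N/2}\mathbb E|X_{\omega,\pi}|\ \le\ 2e^{-5N/2}\,\mathbb E|X_{\omega,\pi}| .
\end{aligned}$$

The last inequality uses $T/q\le N/1100$. Summing over $\omega$ and $\pi$ and applying (25) gives

$$\mathbb E\langle Y,x_T^{(N)}\rangle\le4BT^2q^q\,e^{-5N/2}. \tag{27}$$

By (19) and the assumption on $T$, we have $N\ge4400(\nu\ln\nu+\ln B)$. Hence $Bq^q\le e^{N/4}$. Also $T\le N^2$ and $N\ge4400$, so $8T^2\sqrt{N+1}\le e^{N/4}$. The right side of (27) is therefore at most $e^{-2N}/(2\sqrt{N+1})$, which is at most $\zeta_N/2$ by (22). Consequently,

$$\mathbb E\|x_T-x^\star\|\ge\mathbb E\langle Y,\zeta_NY-x_T^{(N)}\rangle\ge\frac{\zeta_N}2\ge\frac{e^{-\chi N}}{2\sqrt{N+1}} .$$

Finally, (19), (22) and $q\ge\nu/8$ give $\chi N\le17616\,T/\sqrt{\nu\kappa}$ and $2\sqrt{N+1}\le70\sqrt T$. Some choice of signs therefore satisfies (13).

### A.6 Proof of Theorem 5.2

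Step 1 is a discrete-time form of the frequency-sweeping criterion for delay-independent stability (Chen & Latchman, 1995). We include its proof.

Let $p=\lceil n/\nu\rceil/n\in[1/\nu,2/\nu]$. Give a fraction $p$ of the workers the function $Lx^2/2$ and delay $d_1$. Give the others the function $\mu x^2/2$ and delay $d_2$. This instance lies in $\mathcal Q$. For $w\in\mathbb C^2$, put

$$E(w)=pw_1(A+Lbc^\top)+(1-p)w_2(A+\mu bc^\top).$$

Boundedness from every history implies

$$\det\big(zI-C-E(z^{-d_1},z^{-d_2})\big)\ne0\qquad\text{for }|z|>1. \tag{28}$$

Indeed, a zero would give a solution $z^kv$ with $v\ne0$, whose real or imaginary part is unbounded.

**Step 1: $G(z,w)=z(zI-C)^{-1}E(w)$ has spectral radius at most $1$ when $|z|>1$ and $|w_1|,|w_2|\le1$.** Let $d_1=d_2\to\infty$ in (28). Hurwitz's theorem shows that $C$ has no eigenvalue with $|z|>1$, so $G$ is well defined.

Fix $|w_1|=|w_2|=1$. Let $z_0$ be a point of the unit circle that is neither a root of unity nor an eigenvalue of $C$. The powers of $z_0$ visit every arc with bounded gaps. We can thus choose $d_1,d_2\to\infty$ with $d_2/d_1\to1$ and $z_0^{-d_j}\to w_j$.

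At $z=z_0e^{u/d_1}$, the determinant in (28) converges, locally uniformly on $\operatorname{Re}u>0$, to
$$\det\big(z_0I-C-e^{-u}E(w)\big).$$
This limit is nonzero for large real $u$, so by Hurwitz's theorem it has no zeros in that half-plane. Hence $G(z_0,w)$ has spectral radius at most $1$, and $|\operatorname{tr}G(z_0,w)^j|\le r$ for all $j\ge1$.

The trace is a rational function of $z$ with no pole in $|z|>1$ or at infinity. It is bounded by $r$ on a dense subset of the unit circle, so it has no pole there either. The maximum principle, first in $z$ and then in $w$, extends the bound to $|z|>1$ and $|w_1|,|w_2|\le1$. A matrix whose powers have bounded traces has spectral radius at most $1$, which completes the step.

**Step 2: a bound for complex curvatures.** Put
$$M(\lambda)=C+A+\lambda bc^\top,\qquad a=p(L-\mu),\qquad R=\frac{1+p}{1-p}.$$
For complex $\lambda$ with $|\lambda-\mu|\le a$, choose $w_1=(\lambda-\mu)/a$ and $w_2=(1-pw_1)/(1-p)$. Then $M(\lambda)=C+E(w)$ and $|w_1|,|w_2|\le R$.

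If $M(\lambda)$ had an eigenvalue $z$ with $|z|>R$, then $G(z,w/R)$ would have the eigenvalue $z/R$, contrary to Step 1. The spectral radius of $M(\lambda)$ is therefore at most $R$ on this disc.

The error of the undelayed run is the polynomial

$$P_T(\lambda)=1-x_T(\lambda)=1+\lambda\,\mathbf e_1^\top\sum_{j<T}M(\lambda)^jb,\qquad P_T(0)=1 .$$

For each $R'>R$, Cauchy's formula for the resolvent gives $\|M(\lambda)^j\|=O(R'^j)$ uniformly on the disc. Thus $\overline m_T=\max_{|\lambda-\mu|\le a}|P_T(\lambda)|$ satisfies $\limsup_T\overline m_T^{1/T}\le R$.

**Step 3: comparison with the real interval.** Let $m_T=\max_{[\mu,L]}|P_T|$. Consider $y\mapsto P_T(\mu-ay^2)$ on the half-disc $|y|\le1$, $\operatorname{Re}y\ge0$. Its modulus is at most $m_T$ on the diameter and at most $\overline m_T$ on the arc. It equals $1$ at
$$y_0=\sqrt{\mu/a}\le\sqrt{\nu/(\kappa-1)}<1.$$
In particular, $\overline m_T\ge1$.

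Since $\kappa\ge8\nu\ge32$, the harmonic measure of the arc at $y_0$ satisfies

$$\varpi=\frac4\pi\arctan y_0\le1.3\sqrt{\nu/\kappa}<\frac12 .$$

Subharmonicity of the log-modulus gives $1\le m_T^{1-\varpi}\,\overline m_T^{\varpi}$, and so $m_T\ge\overline m_T^{-2\varpi}$. Finally, $p\le1/2$ implies $\ln R\le3p\le6/\nu$. We conclude that

$$\liminf_{T\to\infty}m_T^{1/T}\ge R^{-2\varpi}\ge\exp\big(-16/\sqrt{\nu\kappa}\big).$$
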